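# Proximal MCMC at Sublinear Cost per Effective Sample via Moreau-Yosida Control Variates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal Markov chain Monte Carlo (MCMC) handles non-differentiable and constrained posteriors through proximal mappings. We show that these mappings yield Monte Carlo accuracy that no subgradient method can guarantee at comparable query cost. Consider any log-concave target on $\mathbb R^d$ with a well-conditioned covariance matrix. From a warm start, we estimate its mean as accurately as $n$ independent draws would, using $\tilde O(n\min\{n,d^{3/4}\})$ proximal evaluations. No smoothness, Lipschitz continuity or strong convexity is assumed. In contrast, every method based on values and subgradients needs $\tilde\Omega(nd)$ evaluations in the worst case. Our estimator uses Moreau-Yosida envelopes that are far too coarse for importance sampling. We assemble them into an approximate solution of a Poisson equation, and remove their bias with short trajectories of an exact non-reversible process.

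## 1 Introduction

A Bayesian analysis usually ends with the estimation of an expectation

$$
\theta=\mathbb E_\pi[\xi(X)],\qquad \pi(x)\propto e^{-\psi(x)},
$$

most often the posterior mean. Sparsity priors and constraints lead to potentials $\psi:\mathbb R^d\to(-\infty,\infty]$ that are convex but not differentiable. Proximal MCMC (Pereyra, 2016; Durmus et al., 2018) treats such targets through the Moreau-Yosida envelope $\psi^\lambda$, whose gradient is supplied by the proximal mapping of $\psi$.

Shukla, Vats and Chi (2025) proposed the envelope as a tool for variance reduction. They run a chain on $\pi^\lambda\propto e^{-\psi^\lambda}$ and correct it with importance weights. They prove that the asymptotic variance is finite, and observe sizeable gains for posterior means, averaged over components. Their work raises the question of how much variance reduction proximal mappings can guarantee, and whether subgradients could do as well.

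Importance weights severely restrict $\lambda$. For the uniform distribution on a cube of fixed side length, the fraction of draws with non-zero weight is $(1+c\sqrt\lambda)^{-d}$. Keeping this fraction away from zero forces $\lambda=O(d^{-2})$.

Existing complexity bounds do not answer the question either. Samplers for general near-isotropic log-concave targets use $\tilde O(d^2)$ evaluations of $\psi$ per draw from a warm start (see Kook and Vempala, 2026). Bounds for projected and Moreau-Yosida Langevin algorithms grow polynomially with the dimension or with a Lipschitz constant (Bubeck et al., 2018; Lehec, 2023; Xin and Zhang, 2026). Sublinear dependence on $d$ is known under additional structure, such as a bounded Hessian (Chen et al., 2026; OpenAI, 2026) or an exact sampler for the non-smooth factor multiplied by a Gaussian (Liu and Chewi, 2026). We know of no sublinear bound for general log-concave targets.

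We prove such a bound. For every log-concave target with a well-conditioned covariance, $n$ effective samples for the mean cost $\tilde O(\min\{n,d^{3/4}\})$ proximal evaluations each (Theorem 1). With values and subgradients they cost $\tilde\Omega(d)$ evaluations each (Theorem 4). For fixed large $n$, the comparison is between a polylogarithmic and a nearly linear number of evaluations.

The main difficulty is to retain an advantage as $n$ grows, since the bias of a coarse envelope must then be removed. We remove it by subtraction, using a control variate. The resulting chain typically moves each coordinate by only about $d^{-1/4}$ per iteration. Nevertheless, up to logarithmic factors, each iteration is as informative as an independent draw.

Section 2 recalls control variates, and Section 3 introduces the dynamics that we use. Section 4 presents the estimators and their guarantees. Section 5 gives the lower bound, and Section 6 discusses limitations. Proofs are collected in the appendices.

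## 2 Control variates

We write $|\cdot|$ for the Euclidean norm and $\|V\|=(\mathbb E|V|^2)^{1/2}$ for a random vector $V$. Given a probability measure $\nu$, vector-valued functions carry the inner product $\langle f,g\rangle=\mathbb E_\nu[f\cdot g]$ and its norm $\|f\|$.

If a kernel $Q$ leaves $\nu$ invariant, then for every integrable $\Psi$ the function

$$
g=\xi+(Q-I)\Psi \tag{1}
$$

has the same mean as $\xi$. It is constant when $\Psi$ solves the Poisson equation $(I-Q)\Psi=\xi-\mathbb E_\nu\xi$. Approximate solutions are a classical source of control variates (Henderson, 1997; Dellaportas and Kontoyiannis, 2012). A related idea couples the chain to a simpler one (Pinto and Neal, 2001). We measure the quality of a control variate with the following standard bound.

**Lemma 1.** Let $\{Y_i\}$ be a stationary chain whose kernel $P$ is $\nu$-reversible with non-negative spectrum. Suppose that $g\in L^2(\nu)$ satisfies $|\langle g,f\rangle|\le A\langle f,(I-P)f\rangle^{1/2}$ for all $f\in L^2(\nu)$. Then $\|N^{-1}\sum_{i=1}^N g(Y_i)\|^2\le 2A^2/N$.

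*Proof.* See Appendix A.

## 3 Proximal Markov chain Monte Carlo

### 3.1 Moreau-Yosida envelopes and the proximal oracle

Let $d\ge2$ and let $\psi$ be proper, closed and convex. For $\lambda>0$, its Moreau-Yosida envelope is

$$
\psi^\lambda(x)=\min_u\Big\{\psi(u)+\frac{|u-x|^2}{2\lambda}\Big\},
$$

and the minimizer is denoted by $\operatorname{prox}^\lambda_\psi(x)$. This mapping is 1-Lipschitz. The envelope is convex, lies below $\psi$, and has the $\lambda^{-1}$-Lipschitz gradient $(x-\operatorname{prox}_\psi^\lambda(x))/\lambda$.

**Definition 1.** A *proximal query* at $(x,\lambda)$ returns $u=\operatorname{prox}_\psi^\lambda(x)$ and $\psi(u)$.

**Assumption 1.** For a known $\kappa\ge1$, we have $I\preceq\operatorname{Cov}_\pi(X)\preceq\kappa I$. The function $\xi:\mathbb R^d\to\mathbb R^p$ is 1-Lipschitz.

**Assumption 2.** One initial point is available, drawn from a density that is at most $2\pi(\cdot)$.

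For $\xi(x)=x$, the average of $n$ independent draws has mean squared error at least $d/n$. We therefore fix $n\ge1$ and aim for mean squared error $d/n$.

Put $L=\log(2\kappa dn)$. The letters $c$ and $C$ denote positive universal constants. Both $a\lesssim b$ and $a=\tilde O(b)$ mean $a\le CL^Cb$.

### 3.2 A lifted target

Set $\lambda_0=(2\kappa dn)^{-C_0}$ for a large universal $C_0$, and write

$$
\varphi=\psi^{\lambda_0},\qquad \pi_0=\pi^{\lambda_0},\qquad\theta_0=\mathbb E_{\pi_0}\xi .
$$

This preliminary smoothing only serves to provide differentiability, and our costs depend logarithmically on $\lambda_0$. One query evaluates $\varphi$ and $\nabla\varphi$. One query also evaluates

$$
\operatorname{prox}^\lambda_\varphi(x)=x+\frac{\lambda}{\lambda+\lambda_0}\big(\operatorname{prox}_\psi^{\lambda+\lambda_0}(x)-x\big).
$$

We next use a soft version of the epigraph lifting (see Kook and Vempala, 2026). For $z=(x,y)\in\mathbb R^d\times\mathbb R$, define

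$$
\mu(z)=\big(\varphi(x)-\sqrt d\,y\big)_+,\qquad W=\tfrac12\mu^2,\qquad U(z)=W(z)+\sqrt d\,y,\qquad \nu\propto e^{-U}.
$$

The function $U$ is convex. Under $\nu$, the component $x$ has law $\pi_0$. The variable $s=\sqrt d\,y-\varphi(x)$ is independent of $x$, with density proportional to $\exp(-s-s_-^2/2)$. We lift an initial point $x$ by drawing $s$ from this density, and we regard $\xi$ as a function of $z$.

With $q(z)=(\nabla\varphi(x),-\sqrt d)$ and $a=(0,\dots,0,\sqrt d)$, we have

$$
\nabla W=\mu q,\qquad \nabla U=\mu q+a,\qquad \nabla^2U\succeq \mathbf 1_{\{\mu>0\}}\,qq^{\mathsf T}\quad\text{a.e.} \tag{2}
$$

**Proposition 1.** Under Assumption 1, the following hold.

(a) $\pi\le2\pi_0$ and $|\theta_0-\theta|\le\frac1{10}\sqrt{d/n}$.

(b) The Poincaré constants of $\nu$ and $\pi_0$ are at most $C\kappa L$.

(c) Let $Z\sim\nu$, and let $\rho\ge0$ be independent of $Z$ with $\mathbb E\rho^2\le3$. Let $G$ be a standard Gaussian vector that depends on $(Z,\rho)$ in an arbitrary way. Then

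$$
\mathbb E\big[\rho\,|\nabla W(Z)\cdot G|\big]\lesssim d .
$$

The same bound holds with $(\varphi,\pi_0)$ in place of $(W,\nu)$.

*Proof.* See Appendix B.

Part (c) is our geometric input. It follows from the Gaussian comparison theorem of Bizeul and Klartag (2025).

### 3.3 Langevin, proximal and bouncing dynamics

The *Langevin diffusion* $dZ_s=-\nabla U(Z_s)\,ds+\sqrt2\,dB_s$ appears only in the analysis. It is $\nu$-reversible, with generator $\mathcal L=\Delta-\nabla U\cdot\nabla$ and semigroup $S_h$. By convexity and synchronous coupling, $S_h$ does not increase Lipschitz constants.

Let $J$ be the smallest integer for which $T=2^{J-1}d^{-1/2}$ exceeds $C_1\kappa L^2$. For large $C_1$, Proposition 1(b) gives

$$
\|\xi-\theta_0\|^2\lesssim\kappa d,\qquad \|S_T\xi-\theta_0\|\le\tfrac1{10}\sqrt{d/n}. \tag{3}
$$

The *proximal flow* $\Phi_{h,m}$ is the random map obtained by applying

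$$
z\mapsto\operatorname{prox}_U^{\lambda}\big(z+\sqrt2\,(B_{i\lambda}-B_{(i-1)\lambda})\big),\qquad \lambda=h/m,
$$

for $i=1,\dots,m$ in turn. Up to the order of its two operations, this is the unadjusted proximal Langevin algorithm of Pereyra (2016). Every realization of $\Phi_{h,m}$ is 1-Lipschitz.

The *bouncing process* $(z_t,v_t)$ follows $\dot z=v$, $\dot v=-a$. At rate $(v\cdot\nabla W(z))_+$, its velocity is reflected in the hyperplane orthogonal to $q(z)$. This is a bouncy particle sampler with a constant force (Bouchard-Côté et al., 2018; Vanetti et al., 2017). It preserves $\nu\otimes N(0,I)$. With $v_0\sim N(0,I)$, the kernel $Q_tf(z)=\mathbb E[f(z_t)\mid z_0=z]$ is $\nu$-reversible (Appendix C.1).

We call the processes *matched at time $h$* if

$$
z_0=Z_0\sim\nu,\qquad v_0=B_h/\sqrt h,\qquad t=\sqrt{2h}.
$$

In the absence of forces, $z_t$, $Z_h$ and $\Phi_{h,m}(z_0)$ would then coincide.

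**Lemma 2.** For matched processes:

(a) $\|\Phi_{h,m}(Z_0)-Z_h\|^2\lesssim d\,h^{3/2}m^{-1/2}$. This also holds with $(\varphi,\pi_0)$ in place of $(U,\nu)$.

(b) $\|z_t-Z_h\|^2\lesssim d\,t^3$.

For uniform distributions on convex bodies, part (a) is essentially an estimate of Bubeck et al. (2018) combined with the theorem of Bizeul and Klartag (2025).

The next lemma shows that solutions of a Poisson equation are much less sensitive to the discrepancy in part (b) than their Lipschitz constants suggest. For the stationary bouncing process, put

$$
\omega_t(f)^2=\frac1t\int_0^t\|f(z_s)-f(z_0)\|^2\,ds .
$$

**Lemma 3.** Let the processes be matched, with $t\ge d^{-1/2}$. For a Lipschitz function $F:\mathbb R^{d+1}\to\mathbb R^p$, put

$$
E_h(F)=\|(I-S_h)F\|+h\operatorname{Lip}(F)/\sqrt\kappa .
$$

Then, for every $f\in L^2(\nu)$:

(a) $\|F(z_t)-F(Z_h)\|\lesssim E_h(F)$.

(b) $|\langle(Q_t-S_h)F,f\rangle|\lesssim E_h(F)\,\omega_t(f)$.

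(c) $|\langle(I-Q_t)F,f\rangle|\le2\|F\|\,\omega_t(f)$. This part requires only $F\in L^2(\nu)$.

The proof uses Bochner's identity in the manner of Cao et al. (2023) and Eberle and Lörler (2024), who study the mixing of kinetic processes.

**Lemma 4.** For $t\le\sqrt{2T}$, the stationary bouncing process can be simulated exactly on $[0,t]$ with $\tilde O(1+dt)$ queries in expectation.

*Proofs.* See Appendix C.

## 4 Moreau-Yosida control variates

Our main result is the following.

**Theorem 1.** Under Assumptions 1 and 2, for every $n\ge1$ there is an estimator $\hat\theta$ with $\mathbb E|\hat\theta-\theta|^2\le d/n$ whose expected number of proximal queries is

$$
\tilde O\Big(n\,\min\big\{\kappa^2d^{3/4},\ \kappa^3n\big\}\Big).
$$

*Proof.* See Appendix D.3.

The two terms come from the two estimators below. Apart from evaluating and averaging $\xi$, both perform $\tilde O(d)$ arithmetic operations per query.

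### 4.1 Moreau-Yosida control variate estimator

Set

$$
\tau=d^{-1/4},\qquad m=\lceil\tau^{-2}\rceil,\qquad R=\lceil\tau^{-1}\rceil,\qquad t_j=2^{j/2}\tau,\qquad h_j=t_j^2/2
$$

for $0\le j\le J$, so that $h_J=T$. Let $K_jf(z)=\mathbb Ef(\Phi_{h_j,m}(z))$. Each kernel $K_j$ uses $m$ proximal steps, and the smoothing parameter $h_j/m$ doubles from one level to the next. Define

$$
\Psi_J=\xi,\qquad \Psi_j=(I+K_j)\Psi_{j+1}\quad(0\le j<J).
$$

Since $K_{j+1}$ approximates $K_j^2$, this imitates the factorization $(I-K)^{-1}=\prod_j(I+K^{2^j})$. Approximate squaring of this kind is familiar from linear system solvers (Peng and Spielman, 2014).

We use (1) with $Q=Q_\tau$ and $\Psi=\Psi_0$. The resulting $g$ has mean exactly $\theta_0$, however biased the kernels $K_j$ are. Summing the identities

$$
(I-K_j)\Psi_j=(I-K_{j+1})\Psi_{j+1}+(K_{j+1}-K_j^2)\Psi_{j+1}
$$

gives

$$
g=K_J\xi+\sum_{j=1}^{J}(K_{j-1}^2-K_j)\Psi_j+(Q_\tau-K_0)\Psi_0. \tag{4}
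$$

Each difference in (4) can be estimated by coupling. Put $\hat\Psi_J=\xi$ and $\hat\Psi_j=2\,\hat\Psi_{j+1}\circ M_j$. Here the maps $M_j$ are independent, and $M_j$ is the identity or a copy of $\Phi_{h_j,m}$ with equal probabilities. Then

$$
\mathbb E\hat\Psi_j(z)=\Psi_j(z),\qquad \operatorname{Lip}(\hat\Psi_j)\le 2^{J-j}=T/h_j. \tag{5}
$$

**Algorithm 1** (one iteration from the state $Y_i=z$).

1. Draw $A_0=\xi(\Phi_{T,m}(z))$.
2. For each $j=1,\dots,J$, compute $z'=\Phi_{h_j,2m}(z)$ and $z''=\Phi_{h_j,m}(z)$ from one Brownian path. With one independent copy of $\hat\Psi_j$, set $A_j=\hat\Psi_j(z')-\hat\Psi_j(z'')$.
3. With a new Brownian path, compute $z'=\Phi_{h_0,m}(z)$. Run the bouncing process from $(z,B_{h_0}/\sqrt{h_0})$ for time $\tau$. With $R$ independent copies of $\hat\Psi_0$, set
$$
A_*=\frac1R\sum_{r=1}^R\big[\hat\Psi_0^{(r)}(z_\tau)-\hat\Psi_0^{(r)}(z')\big].
$$
4. Record $\hat g_i=A_*+\sum_{j=0}^JA_j$.
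5. Select $j\in\{0,\dots,J\}$ with probability $p_j=2^{-j/2}/8$. Obtain $Y_{i+1}$ by running the bouncing process from $z$, with a fresh Gaussian velocity, for a time uniform on $[0,t_j]$. With the remaining probability, set $Y_{i+1}=z$.

The *Moreau-Yosida control variate estimator* is $\hat\theta_N^{\rm CV}=N^{-1}\sum_{i=1}^N\hat g_i$.

**Theorem 2.** Suppose that Assumption 1 holds and $Y_1\sim\nu$. Then $\hat\theta^{\rm CV}_N$ is unbiased for $\theta_0$, and for all $N\ge1$,

$$
\|\hat\theta_N^{\rm CV}-\theta_0\|\le\tfrac1{10}\sqrt{d/n}+\tilde O\big(\kappa\sqrt{d/N}\big).
$$

An iteration can be implemented with $\tilde O(d^{3/4})$ queries in expectation, so that $Y_{i+1}$ is exact and $\hat g_i$ has numerical error at most $\frac1{10}\sqrt{d/n}$.

*Proof.* See Appendix D.1.

### 4.2 Small effective sample sizes

When $n$ is small, the bias of the envelopes need not be removed. Multilevel Monte Carlo (Giles, 2008) then suffices, and no lifting is required.

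Build the proximal flow from $\varphi$, and let $\xi_j=\xi(\Phi_{T,4^j}(X_0))$, with $\xi_{-1}=0$. For $j=0,\dots,\ell$, average $2^{\ell-j}$ copies of $\xi_j-\xi_{j-1}$. The two terms of each copy share a Brownian path, and all copies are independent given the common initial point $X_0$. Let $\hat\theta^{\rm ML}$ be the sum of these $\ell+1$ averages.

**Theorem 3.** Suppose that Assumption 1 holds and $X_0\sim\pi_0$. For a suitable $\ell$, the estimator uses $\tilde O(\kappa^3n^2)$ queries and satisfies $\|\hat\theta^{\rm ML}-\theta_0\|\le\frac14\sqrt{d/n}$. If $\psi$ is $\kappa^{-1}$-strongly convex, the same holds when $X_0$ is the mode of $\pi$.

*Proof.* See Appendix D.2.

### 4.3 Tuning

The choice $\tau=d^{-1/4}$ balances two costs. An iteration spends about $d\tau$ queries on bounces and $Rm\approx\tau^{-3}$ on proximal flows. The smoothing parameters $h_j/m$ then range from about $d^{-1}$ to about $\kappa d^{-1/2}$. At such values, the importance weights for a cube are zero with overwhelming probability.

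**Remark 1.** The constant 2 in Assumption 2 may be replaced by any other constant. The initial point is needed only once, whatever the value of $n$. Kook and Vempala (2026) discuss the cost of generating warm starts.

## 5 A lower bound for subgradient methods

A *first-order query* at $x$ returns $\psi(x)$ and a subgradient of $\psi$ at $x$. As usual, an algorithm must succeed whichever subgradients the oracle returns.

**Theorem 4.** There are universal constants $\kappa_0,n_0,c$ such that the following holds for $n_0\le n\le2^d$. Suppose that an algorithm receives one exact draw from $\pi$ and makes first-order queries. Suppose that it estimates $\mathbb E_\pi X$ with mean squared error at most $d/n$, for every finite convex $\psi$ satisfying Assumption 1 with $\kappa=\kappa_0$. Then, on some such target, its expected number of queries is at least

$$
c\,\frac{nd}{\log^4n}.
$$

*Proof.* See Appendix E.

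The proof hides biased coins in independent blocks, a device that Ge et al. (2020) used for normalizing constants. Theorems 1 and 4 together show that, for $n\ge n_0$ at most polynomial in $d$, proximal queries improve on first-order queries by a factor of at least $\max\{d/n,d^{1/4}\}$, up to logarithms.

## 6 Discussion

Moreau-Yosida envelopes give a polynomial reduction in the cost of an effective sample, uniformly over log-concave targets with well-conditioned covariance. The envelopes responsible for the gain are much coarser than those that importance weights permit.

The result has limits. It controls the squared error summed over components, and it does not improve the worst-case cost for one prescribed scalar functional. It counts queries, and a proximal query can be more expensive than a subgradient. We have not optimized the logarithmic factors or tested the method numerically. We also do not know whether the exponent $3/4$ is optimal. If Step 3 of Algorithm 1 could be justified with $R=1$, the balance in Section 4.3 would give the exponent $2/3$.

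## Appendix A Proof of Lemma 1

Put $f=\sum_{k=0}^{N-1}P^kg$ and $b=\langle g,f\rangle$. Every $\langle g,P^kg\rangle$ is non-negative. Hence the squared norm of the average is at most $2b/N$, and

$$
\langle f,(I-P)f\rangle=\langle f,g-P^Ng\rangle\le b .
$$

The hypothesis gives $b\le A\sqrt b$, so $b\le A^2$. ∎

## Appendix B Proof of Proposition 1

We use the following facts about a random vector $X\in\mathbb R^d$ with density proportional to $e^{-V}$, where $V$ is convex.

* **(F1)** $\mathbb EV(X)\le\inf V+d$ and $\operatorname{Var}V(X)\le d$ (see Fradelizi et al., 2016).
* **(F2)** In dimension one, $\Pr(X\ge\mathbb EX)\ge1/e$, and the density is at most $(\operatorname{Var}X)^{-1/2}$ (Lovász and Vempala, 2007).
* **(F3)** If $\Pr(|X|\le r)\ge3/4$, then $\mathbb E|X|^4\le Cr^4$ (Borell's lemma).
* **(F4)** For $d\ge2$, the Poincaré constant is at most $C\log d$ times the largest eigenvalue of the covariance (Klartag, 2023).
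* **(F5)** Let $d\ge2$, and let $X$ have mean zero and identity covariance. Let $\gamma$ be a finite, non-negative, convex and positively homogeneous function. Then $\mathbb E\gamma(G)\le C\log d\;\mathbb E\gamma(X)$ for a standard Gaussian $G$ (Bizeul and Klartag, 2025, Theorem 1.5 and Corollary 1.6).

**(a)** Assume without loss of generality that $\mathbb E_\pi X=0$ and $\inf\psi=0$. By (F1), the convex set $\{\psi\le10d\}$ has probability at least $0.9$. By (F2), every half-space $\{u\cdot x\ge1/4\}$ with $|u|=1$ has probability at least $1/e-1/4>0.1$. By separation, $\psi\le10d$ on the centered ball of radius $1/4$.

Write $\lambda_0=\delta^3$. Given $x$, let $u=\operatorname{prox}_\psi^{\lambda_0}(x)$, and choose the integer $k\ge1$ with $(k-1)\delta\le4|x-u|<k\delta$. The point $x/(1+k\delta)$ is a convex combination of $u$ and $(x-u)/(k\delta)$, and the latter lies in the ball. Therefore

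$$
\psi\Big(\frac{x}{1+k\delta}\Big)\le\psi(u)+10dk\delta\le\varphi(x)+10dk\delta-\frac{(k-1)^2}{32\delta}.
$$

Summing over $k$ and integrating gives

$$
1\le\frac{\int e^{-\varphi}}{\int e^{-\psi}}\le\sum_{k\ge1}\exp\Big(11dk\delta-\frac{(k-1)^2}{32\delta}\Big)\le1+Cd\delta .
$$

Since $\varphi\le\psi$, it follows that $\pi\le(1+Cd\delta)\pi_0$. In particular, the total variation distance between them is at most $Cd\delta$.

By (F3), both laws have fourth moment at most $C\kappa^2d^2$. The Cauchy-Schwarz inequality then gives $|\mathbb E_\pi f-\mathbb E_{\pi_0}f|\le C\kappa d\sqrt{d\delta}$ whenever $|f(x)|\le1+|x|^2$. For large $C_0$ this proves (a), and also

$$
\tfrac12I\preceq\Sigma_0:=\operatorname{Cov}_{\pi_0}(X)\preceq2\kappa I .
$$

**(b)** By (F1), $\operatorname{Var}_\nu(y)=(\operatorname{Var}\varphi(X)+\operatorname{Var}s)/d\le C$. Thus the covariance of $\nu$ is at most $C\kappa I$, and (F4) applies to both measures.

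**(c)** Let $X\sim\pi_0$ have mean $\bar x$. Let $\gamma$ be the Minkowski functional of the convex body

$$
\mathcal K=\{b:\varphi(\bar x+b)\le\varphi(\bar x)+d\}.
$$

If $\gamma(b)>1$, convexity gives $\varphi(\bar x+b)\ge\varphi(\bar x)+d\gamma(b)$. Hence $\mathbb E\gamma(X-\bar x)\le2$ by (F1).

Write $G=(G',G'')\in\mathbb R^d\times\mathbb R$. Fact (F5) gives $\mathbb E\gamma(\Sigma_0^{1/2}G')\le C\log d$. Since $\Sigma_0\succeq I/2$, Jensen's inequality gives $\mathbb E\gamma(G')\le C\log d$.

Any linear minorant $b\mapsto w\cdot b$ of $\gamma$ satisfies $c|w|=\mathbb E(w\cdot G')_+\le\mathbb E\gamma(G')$. So $\gamma$ is $(C\log d)$-Lipschitz. By Gaussian concentration, for large $C$ the event

$$
\mathcal A=\big\{\max(\gamma(G'),\gamma(-G'),|G''|)\le CL^2\big\}
$$

has probability at least $1-\lambda_0^2$.

Let $H(x)=\sup_{b\in\mathcal K}\nabla\varphi(x)\cdot b\ge0$. Convexity gives

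$$
H(x)\le\varphi(\bar x)+d-\varphi(x)+\nabla\varphi(x)\cdot(x-\bar x).
$$

Jensen's inequality and integration by parts yield $\mathbb EH(X)\le2d$. On $\mathcal A$,

$$
|\nabla W(Z)\cdot G|\le CL^2\mu(Z)\big(H(X)+\sqrt d\big).
$$

The variables $\rho$, $\mu(Z)$ and $X$ are independent, so $\mathcal A$ contributes at most $CL^2d$ to the expectation.

Next, $|\nabla\varphi|^2\le2(\varphi-\inf\varphi)/\lambda_0$, and therefore

$$
\mathbb E_\nu|q|^2+\mathbb E_\nu|\nabla W|^2\le Cd/\lambda_0. \tag{6}
$$

By Hölder's inequality, $\mathcal A^c$ contributes at most $C(d/\lambda_0)^{1/2}d^{1/2}\Pr(\mathcal A^c)^{1/4}\le Cd$. The proof for $\varphi$ is the same, with $\mu$ and $G''$ omitted. ∎

## Appendix C Proofs for the three dynamics

### C.1 Invariance of the bouncing process

We have $|v_s|\le|v_0|+s\sqrt d$, so the bounce rate is bounded on bounded time intervals and there is no explosion. For fixed bounce times $s_1,\dots,s_k$, the map from the initial to the final state preserves Lebesgue measure and the quantity $a\cdot z+|v|^2/2$.

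With $r(s)=v_s\cdot\nabla W(z_s)$, the bounce times have density

$$
\prod_i r(s_i-)_+\;\exp\Big(-\int_0^tr(s)_+\,ds\Big).
$$

Reverse the path and negate its velocities. The product is unchanged, while $r_+$ becomes $r_-$ in the integral. Since $\int_0^t(r_+-r_-)=W(z_t)-W(z_0)$, the path and its reversal have equal weight under the initial density $e^{-U(z)-|v|^2/2}$. This proves invariance, and the reversibility of $Q_t$.

Below we write $\zeta=v\cdot q/|q|$. In stationarity, $\zeta$ is standard normal and independent of $z$. Bounces occur at rate $\mu|q|\zeta_+$ and change $v$ by $-2\zeta q/|q|$.

### C.2 Proof of Lemma 2

Define

$$
\beta(r)=\mathbb E[\nabla U(Z_0)\cdot(Z_0-Z_r)]=\int_0^r\mathbb E[\nabla U(Z_0)\cdot\nabla U(Z_s)]\,ds .
$$

By reversibility,

$$
\beta(r)=\mathbb E[\nabla U(Z_r)\cdot(Z_r-Z_0)]=\sqrt2\,\mathbb E[\nabla U(Z_r)\cdot B_r]-\beta(r).
$$

Since $\mathbb E[a\cdot B_r]=0$, Proposition 1(c) gives $\beta(r)\lesssim d\sqrt r$.

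**(a)** Let $\lambda=h/m$, let $w_i$ be the $i$th iterate of the proximal flow, and put $\epsilon_i=w_i-Z_{i\lambda}$. The optimality condition for the proximal mapping gives

$$
\epsilon_i-\epsilon_{i-1}=\int_{(i-1)\lambda}^{i\lambda}\big(\nabla U(Z_s)-\nabla U(w_i)\big)\,ds .
$$

By convexity, $\nabla U(w_i)\cdot(Z_{i\lambda}-w_i)\le U(Z_{i\lambda})-U(w_i)$ and $\nabla U(Z_s)\cdot(w_i-Z_s)\le U(w_i)-U(Z_s)$. Adding these inequalities yields

$$
\big(\nabla U(Z_s)-\nabla U(w_i)\big)\cdot\epsilon_i\le U(Z_{i\lambda})-U(Z_s)+\nabla U(Z_s)\cdot(Z_s-Z_{i\lambda}).
$$

By stationarity, the right side has mean $\beta(i\lambda-s)\lesssim d\sqrt\lambda$. Now use $|\epsilon_i|^2-|\epsilon_{i-1}|^2\le2\epsilon_i\cdot(\epsilon_i-\epsilon_{i-1})$ and sum over $i$. This gives $\|\epsilon_m\|^2\lesssim dh\sqrt\lambda$. The argument for $\varphi$ is identical.

**(b)** Stationarity and compensation of the jumps give

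$$
\|v_s-v_0\|^2=-2\,\mathbb E[v_0\cdot(v_s-v_0)]=4\int_0^s\mathbb E\big[(\zeta_r)_+^2\,\nabla W(z_r)\cdot v_0\big]\,dr\lesssim d\,s,
$$

by Proposition 1(c) with $\rho=(\zeta_r)_+^2$. Integrating the velocity gives $\|z_t-z_0-tv_0\|^2\lesssim d\,t^3$. Also,

$$
\|Z_h-Z_0-\sqrt2B_h\|^2=2\int_0^h\beta(r)\,dr\lesssim d\,h^{3/2}.
$$

The claim follows because $tv_0=\sqrt2B_h$. ∎

### C.3 Proof of Lemma 3

We begin with (c). Reversibility bounds its left side by $\|F\|\,\|f(z_t)-f(z_0)\|$. Insert $f(z_s)$, apply the triangle inequality, and average over $s\in[0,t]$. Stationarity gives $\|f(z_t)-f(z_0)\|\le2\omega_t(f)$.

**Smooth functions.** Let $u\in C_c^\infty$. For vector-valued $u$, we apply each operator componentwise and sum the squared norms. Since $\nabla U$ is locally Lipschitz, integration by parts gives Bochner's identity

$$
\|\mathcal Lu\|^2=\|\nabla^2u\|^2+\mathbb E_\nu[\nabla u\cdot\nabla^2U\,\nabla u],
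$$

where matrices carry the Frobenius norm. By (2),

$$
\|\nabla^2u\|^2+\|\mathbf 1_{\{\mu>0\}}\,q\cdot\nabla u\|^2\le\|\mathcal Lu\|^2. \tag{7}
$$

Put $\mathcal N(u)=\|\mathcal Lu\|+\|\mu\,q\cdot\nabla u\|$.

Let $\mathcal G$ be the generator of the bouncing process. Then $\mathcal Gu=v\cdot\nabla u$, and

$$
\mathcal G^2u=\mathcal Lu+(v\cdot\nabla^2u\,v-\Delta u)+(1-2\zeta_+^2)\,\mu\,q\cdot\nabla u .
$$

The last two terms have mean zero given $z$. Gaussian moments and (7) give $\|\mathcal G^2u\|\le C\mathcal N(u)$.

Apply Dynkin's formula twice. Since $\mathbb Ev_0=0$, $h=t^2/2$ and $\mathbb E[f(z_s)\cdot\mathcal G^2u(z_s,v_s)]=\langle f,\mathcal Lu\rangle$, we obtain

$$
\langle(Q_t-I-h\mathcal L)u,f\rangle=\int_0^t(t-s)\,\mathbb E\big[(f(z_0)-f(z_s))\cdot\mathcal G^2u(z_s,v_s)\big]\,ds .
$$

Consequently,

$$
|\langle(Q_t-I-h\mathcal L)u,f\rangle|\le Ch\,\mathcal N(u)\,\omega_t(f). \tag{8}
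$$

Next, $\mathcal Gu(z_s,v_s)-\mathcal Gu(z_0,v_0)$ is the sum of $\int_0^s\mathcal G^2u$ and a jump martingale. For $s\le t$, the second moment of the martingale is

$$
4s\,\mathbb E\Big[\zeta_+^3\,\frac{\mu\,|q\cdot\nabla u|^2}{|q|}\Big]\le\frac{Cs}{\sqrt d}\,\mathcal N(u)^2\le Ct^2\mathcal N(u)^2 .
$$

Here we used $|q|\ge\sqrt d$, the Cauchy-Schwarz inequality, (7), and $t\ge d^{-1/2}$. Integrating over $s$ gives

$$
\|u(z_t)-u(z_0)-tv_0\cdot\nabla u(z_0)\|\le Ch\,\mathcal N(u).
$$

For the diffusion, Itô's formula gives

$$
u(Z_h)-u(Z_0)-\sqrt2B_h\cdot\nabla u(Z_0)=\int_0^h\mathcal Lu(Z_s)\,ds+\sqrt2\int_0^h\big(\nabla u(Z_s)-\nabla u(Z_0)\big)\cdot dB_s .
$$

We have $\|\nabla u(Z_s)-\nabla u(Z_0)\|^2=2\langle\nabla u,(I-S_s)\nabla u\rangle\le2s\|\nabla^2u\|^2$. So the right side has norm at most $Ch\|\mathcal Lu\|$. The two linear terms agree for matched processes, and hence

$$
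\|u(z_t)-u(Z_h)\|\le Ch\,\mathcal N(u). \tag{9}
$$

**Lipschitz functions.** The density of $\nu$ is positive and locally Lipschitz, so $C_c^\infty$ is a core for $\mathcal L$ in $L^2(\nu)$ (Wielens, 1985). The identity $\mu\,q\cdot\nabla u=\Delta u-\mathcal Lu-a\cdot\nabla u$ and (7) show that $\mathcal N$ is continuous in the graph norm. Thus (7), (8) and (9) extend to the domain of $\mathcal L$.

Apply them to $u=h^{-1}\int_0^hS_rF\,dr$. This function satisfies

$$
h\mathcal Lu=(S_h-I)F,\qquad\operatorname{Lip}(u)\le\operatorname{Lip}(F),\qquad\|F-u\|\le\|(I-S_h)F\|.
$$

The last bound follows from the spectral theorem and $0\le1-(1-e^{-x})/x\le1-e^{-x}$ for $x>0$.

Under $\nu$, the variable $\mu$ has Gaussian tails and is independent of $q$. By (6), $\mathbb E_\nu[\mu^2|q|^2;\,\mu>CL]\le1/\kappa$ for large $C$. We use (7) on $\{\mu\le CL\}$ and the Lipschitz bound on its complement. This gives

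$$
\|\mu\,q\cdot\nabla u\|\le CL\|\mathcal Lu\|+\operatorname{Lip}(F)/\sqrt\kappa ,
$$

so that $h\mathcal N(u)\lesssim E_h(F)$.

Part (a) now follows from (9), because $z_t$ and $Z_h$ both have law $\nu$. Part (b) follows from (8), part (c), and

$$
(Q_t-S_h)F=(Q_t-I)(F-u)+(Q_t-I-h\mathcal L)u. \qquad∎
$$

### C.4 Proof of Lemma 4

Along a flight without bounces, $x_s$ is affine and $y_s$ is concave. Hence $s\mapsto W(z_s)$ is convex. Its derivative $r(s)$ is non-decreasing and costs one query to evaluate.

Parametrize the remaining time by $[0,t']$, and divide this interval into $k=\lceil1+t'r(t')_+\rceil$ equal cells. On each cell, let $\bar r$ be the least number of the form $2^i/t'$, with $i\ge0$, that bounds $r$ at the right endpoint. This monotone step function takes $O(\log 2k)$ values, so binary searches find it with $O(\log^22k)$ queries.

The oscillations of $r_+$ over the cells sum to at most $r(t')_+$. Therefore, for all $s\le t'$,

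$$
r_+\le\bar r,\qquad\int_0^s\bar r\le3+2\int_0^sr_+ .
$$

Poisson thinning from $\bar r$ produces the next bounce exactly. The integral of $r_+$ up to the end of the flight has mean at most one, so the expected number of proposals is at most five.

Put $\Gamma=\lambda_0^{-1}+\mu(z_0)+|q(z_0)|+|v_0|$. By (6), $\mathbb E\Gamma^2\le C\lambda_0^{-2}$. Since $\nabla\varphi$ is $\lambda_0^{-1}$-Lipschitz,

$$
\mu(z)+|q(z)|\le(\Gamma+|z-z_0|)^C\qquad\text{for all }z. \tag{10}
$$

With the bound on the speed, this shows that each flight has conditional expected cost at most $C\log^2\Gamma$. The total expected cost is therefore at most

$$
C\,\mathbb E\log^2\Gamma+C\int_0^t\mathbb E\big[|v_s\cdot\nabla W(z_s)|\log^2\Gamma\big]\,ds .
$$

The first term is $O(L^2)$. On $\{\Gamma\le\lambda_0^{-4}\}$, the integrand contributes $\tilde O(d)$ by Proposition 1(c). On the complement it contributes $O(1)$, by (6), the Cauchy-Schwarz inequality, and $\mathbb E[\log^4\Gamma;\,\Gamma>\lambda_0^{-4}]\le C\lambda_0^2$. ∎

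## Appendix D Proofs of the upper bounds

### D.1 Proof of Theorem 2

By (4) and (5), $\mathbb E[\hat g_i\mid Y_i]=g(Y_i)$. This proves unbiasedness.

The kernel $P$ of Step 5 is reversible. It has non-negative spectrum because $\sum_jp_j<1/2$. Its Dirichlet form is

$$
\mathcal E(f)=\langle f,(I-P)f\rangle=\frac12\sum_jp_j\,\omega_{t_j}(f)^2,
$$

and therefore

$$
\omega_{t_j}(f)\le4\cdot2^{j/4}\,\mathcal E(f)^{1/2}. \tag{11}
$$

**The average of $g$.** For $j<J$, let $D_j=(K_j-S_{h_j})\Psi_{j+1}$. By (5) and Lemma 2(a),

$$
\|D_j\|\lesssim\frac T{h_j}\big(d\,h_j^{3/2}\tau\big)^{1/2}\lesssim T\sqrt d\;2^{-j/4},\qquad h_j\operatorname{Lip}(D_j)\le T. \tag{12}
$$

Since $\Psi_j=(I+S_{h_j})\Psi_{j+1}+D_j$ and $S_{h_j}^2=S_{h_{j+1}}$, we have

$$
(I-S_{h_j})\Psi_j=(I-S_{h_{j+1}})\Psi_{j+1}+(I-S_{h_j})D_j .
$$

Summation gives

$$
(I-S_{h_0})\Psi_0=\xi-S_T\xi+\sum_{j<J}(I-S_{h_j})D_j. \tag{13}
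$$

Each operator $I-S_h$ has norm at most one. Thus (3), (5) and (12) imply

$$
E_{h_0}(\Psi_0)\lesssim T\sqrt d. \tag{14}
$$

By (1) and (13), $g=S_T\xi+g_1$, where

$$
g_1=(Q_\tau-S_{h_0})\Psi_0-\sum_{j<J}(I-S_{h_j})D_j .
$$

Lemma 3(b), (11) and (14) give

$$
|\langle(Q_\tau-S_{h_0})\Psi_0,f\rangle|\lesssim T\sqrt d\;\mathcal E(f)^{1/2}.
$$

For the other terms, write $I-S_{h_j}=(I-Q_{t_j})+(Q_{t_j}-S_{h_j})$. Parts (b) and (c) of Lemma 3 give

$$
|\langle(I-S_{h_j})D_j,f\rangle|\lesssim\Big(\|D_j\|+\frac T{\sqrt\kappa}\Big)\,\omega_{t_j}(f)\lesssim T\sqrt d\;\mathcal E(f)^{1/2}.
$$

The last step uses (11), (12) and $2^{J/4}\lesssim\sqrt{\kappa d}$.

Since $J\lesssim1$ and $T\lesssim\kappa$, Lemma 1 shows that the average of $g_1(Y_i)$ has norm $\tilde O(\kappa\sqrt{d/N})$. By (3), the average of $S_T\xi(Y_i)-\theta_0$ has norm at most $\frac1{10}\sqrt{d/n}$.

**The simulation noise.** Given the chain, the variables $\hat g_i-g(Y_i)$ are independent and centered. It suffices to prove that each has norm $\tilde O(T\sqrt d)$. We treat the terms of $\hat g_i$ in turn.

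The term $A_0$ is a 1-Lipschitz function of each of the $m$ Gaussian displacements. By the Efron-Stein inequality, its total variance given $z$ is at most $2(d+1)T$.

For $1\le j\le J$, compare both proximal flows in $A_j$ with $Z_{h_j}$. As in (12), this gives $\|A_j\|\lesssim T\sqrt d\,2^{-j/4}$.

For $A_*$, first condition on $(z,z_\tau,z')$. By (5) and both parts of Lemma 2, the conditional total variance has mean at most

$$
\frac1R\Big(\frac T{h_0}\Big)^2\|z_\tau-z'\|^2\lesssim\tau\cdot\frac{T^2}{\tau^4}\cdot d\,\tau^3=T^2d .
$$

The conditional mean is $\Psi_0(z_\tau)-\Psi_0(z')$. By Lemma 3(a), (14) and Lemma 2(a), its norm is at most

$$
\|\Psi_0(z_\tau)-\Psi_0(Z_{h_0})\|+\frac T{h_0}\|Z_{h_0}-z'\|\lesssim T\sqrt d .
$$

This proves the error bound.

**Implementation.** By Lemma 4, the bouncing processes in Steps 3 and 5 have expected cost

$$
\tilde O\Big(1+d\tau+d\sum_jp_jt_j\Big)=\tilde O(d^{3/4}).
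$$

An iteration also evaluates the proximal mapping of $U$ at most $C(RJ+J^2)m=\tilde O(d^{3/4})$ times. It remains to compute this mapping from proximal queries.

The optimality conditions show that $\operatorname{prox}_U^\lambda(x,y)=w(b)$, where

$$
w(b)=\Big(\operatorname{prox}_\varphi^{\lambda b}(x),\ y+\lambda\sqrt d\,(b-1)\Big)
$$

and $b\ge0$ solves $b=\mu(w(b))$. Here $\operatorname{prox}^0$ is the identity. The function $b\mapsto\mu(w(b))$ is continuous and non-increasing, so the root is unique and lies in $[0,\mu(w(0))]$. By the resolvent identity, $w$ is Lipschitz with constant $\lambda(|\nabla\varphi(x)|+\sqrt d)$. We use bisection to find $w(b)$ within $\eta=(2\kappa dn)^{-C}$.

Proximal mappings are 1-Lipschitz, and $|\operatorname{prox}^\lambda_U(z)-z|\le\lambda|\nabla U(z)|$. Hence every point visited during an iteration has expected distance at most $\lambda_0^{-C}$ from $Y_i$. By (10) and Jensen's inequality, each bisection uses $O(L)$ queries in expectation.

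Finally, numerical errors accumulate at most additively along each proximal flow. The error in $\hat g_i$ is therefore at most $C2^JJ^2m\eta$. This is below $\frac1{10}\sqrt{d/n}$ when the exponent in $\eta$ is large enough. ∎

### D.2 Proof of Theorem 3

Let $X_s$ be the stationary Langevin diffusion for $\varphi$, driven by the same Brownian path as $\xi_j$. Lemma 2(a) gives

$$
\|\xi_j-\xi(X_T)\|^2\lesssim\kappa^{3/2}d\,2^{-j}. \tag{15}
$$

Given $X_0$, the total variance of $\xi_0$ is at most $2dT$, by the Efron-Stein inequality. Thus each of the $\ell+1$ averages has expected conditional variance $\tilde O(\kappa^{3/2}d\,2^{-\ell})$.

The conditional mean of the estimator is $\mathbb E[\xi_\ell\mid X_0]$. Bound (3) also holds for $\varphi$, by Proposition 1(b). Together with (15), it gives

$$
\|\hat\theta^{\rm ML}-\theta_0\|\le\tfrac1{10}\sqrt{d/n}+\tilde O\Big(\sqrt{(\ell+1)\,\kappa^{3/2}d\,2^{-\ell}}\Big).
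$$

We can choose $2^\ell=\tilde O(\kappa^{3/2}n)$ so that the second term is at most the first. Each proximal step costs one query, so the total cost is at most $\sum_j2^{\ell-j}\cdot2\cdot4^j\le4^{\ell+1}$.

Now suppose that $\psi$ is $\kappa^{-1}$-strongly convex, with minimizer $x^*$. Then $\varphi$ is $(2\kappa)^{-1}$-strongly convex with the same minimizer, and $\mathbb E_{\pi_0}|X-x^*|^2\le2\kappa d$. The map $\Phi_{T,k}$ has Lipschitz constant at most $(1+T/(2\kappa k))^{-k}$.

Start the flows at $x^*$ while keeping $X_s$ stationary. If $4^j<T/\kappa$, then $\xi_j$ changes in mean square by at most $2\kappa d$, which is absorbed in (15). Otherwise the change is at most $2\kappa d\,e^{-T/(2\kappa)}$. Because the sample sizes $2^{\ell-j}$ are geometric, these latter changes add at most $C\sqrt{\kappa d}\,e^{-T/(4\kappa)}$ to the error. For large $C_1$, this is below $\frac1{20}\sqrt{d/n}$. ∎

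### D.3 Proof of Theorem 1

Use Theorem 2 with a sufficiently large $N=\tilde O(\kappa^2n)$, or Theorem 3, whichever is cheaper. Add the bias from Proposition 1(a) and the numerical error. Under a stationary start, the root mean squared error about $\theta$ is then at most $0.4\sqrt{d/n}$.

By Assumption 2 and Proposition 1(a), the actual initial law is at most $4\pi_0$, and its lift is at most $4\nu$. The mean squared error and the expected cost therefore exceed their stationary values by a factor of at most four. ∎

## Appendix E Proof of Theorem 4

**The targets.** Let $k=\lceil\log_2n\rceil\le d$ and $b=\lfloor d/k\rfloor$. For $A\subseteq\{-1,1\}^k$ and $u\in\mathbb R^k$, define the convex functions

$$
f_\varnothing(u)=\max_j\sum_{i\ne j}|u_i|,\qquad f_A(u)=\max\Big\{f_\varnothing(u),\ \max_{s\in A}s\cdot u\Big\}.
$$

On the orthant with sign vector $s$, the function $f_A$ equals the $\ell_1$ norm if $s\in A$, and equals $f_\varnothing$ otherwise.

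The body $\mathcal B_A=\{f_A\le k\}$ lies between the $\ell_1$ balls of radii $k$ and $k^2/(k-1)$. The volumes of these balls differ by a factor of at most four. Thus the uniform law on $\mathcal B_A$ has covariance at least $cI$ and second moment matrix at most $CI$.

Let $\mathcal K=\mathcal B_{A_1}\times\dots\times\mathcal B_{A_b}\times[-1,1]^{d-bk}$, and let $\psi$ be $d+1$ times its Minkowski functional. A draw from $\pi$ has the form $X=\rho V$. Here $V$ is uniform on $\mathcal K$, and $\rho$ is an independent Gamma variable with shape and rate $d+1$. Hence

$$
\mathbb EX=\mathbb EV,\qquad \operatorname{Cov}X=\frac{d+2}{d+1}\operatorname{Cov}V+\frac{(\mathbb EV)(\mathbb EV)^{\mathsf T}}{d+1}.
$$

After dilation by a universal factor of at least one, Assumption 1 holds with a universal $\kappa_0$. Dilation only increases estimation errors, so we ignore it.

Let $\theta_i$ be the mean of the first coordinate of block $i$, and put $\Sigma_i=\sum_{s\in A_i}s_1$. Let $v$ be the volume of the simplex $\{u\ge0:\sum_ju_j\le k\}$. Consider the part of $\mathcal B_\varnothing$ that lies in the positive orthant and outside this simplex. It contains the pyramid over the outer facet with apex $\frac k{k-1}(1,\dots,1)$, so its volume is at least $v/(k-1)$. By symmetry, its first coordinate has mean at least one.

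We obtain $\mathcal B_{A_i}$ from the symmetric body $\mathcal B_\varnothing$ by deleting the corresponding part of each orthant in $A_i$. Since $\operatorname{vol}(\mathcal B_{A_i})\le4\cdot2^kv$, the mean $\theta_i$ has the sign of $-\Sigma_i$, and

$$
|\theta_i|\ge\frac{|\Sigma_i|}{4k\,2^k}.
$$

**The prior.** Put $\beta^2=1024k^3/n$, and take $n_0$ large enough that $\beta\le1/32$. Draw independent uniform signs $\sigma_1,\dots,\sigma_b$. Given these, draw independent bits $\mathbf 1\{s\in A_i\}$ with means $\frac12+\beta\sigma_is_1$.

Given $\sigma_i$, the variable $\sigma_i\Sigma_i$ has mean $\beta2^k$ and variance at most $2^k/4$. Chebyshev's inequality gives

$$
\Pr\Big(-\sigma_i\theta_i\ge\frac\beta{8k}\Big)\ge1-\frac1{\beta^22^k}\ge\frac78. \tag{16}
$$

**The oracle.** To answer a query, sort its blocks by decreasing $\ell_1$ norm, breaking ties in a fixed way. For each block in turn, read the bit of an orthant containing it, again chosen in a fixed way. Stop at the first bit equal to one. No later block can have a larger value of $f_{A_i}$, so the bits read determine $\psi(x)$ and a subgradient.

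Given the signs and the past, an unread bit equals one with probability at least $1/4$. A query therefore reads at most four new bits in expectation. The initial draw can be generated by blockwise rejection sampling from $\mathcal B_\varnothing$, which reads at most $4b$ bits in expectation.

Suppose that the algorithm makes at most $M$ queries in expectation on every target. If $N_i$ counts the distinct bits read in block $i$, then

$$
\sum_i\mathbb EN_i\le4(M+b).
$$

**The information bound.** Let $\delta_i$ be the total variation distance between the laws of the whole simulation under $\sigma_i=1$ and $\sigma_i=-1$, with the other signs revealed. Each new bit of block $i$ contributes at most $16\beta^2$ to either Kullback-Leibler divergence, and nothing else contributes. The chain rule and Pinsker's inequality give $\delta_i^2\le8\beta^2\,\mathbb EN_i$. Hence

$$
\frac1b\sum_i\delta_i^2\le32\beta^2\Big(\frac Mb+1\Big).
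$$

Suppose that the right side is at most $1/16$. Then the sign of $-\hat\theta_i$ differs from $\sigma_i$ with probability at least $3/8$ on average over $i$. By (16), the mean squared error under the prior is at least

$$
\frac b4\Big(\frac\beta{8k}\Big)^2\ge\frac{d\beta^2}{512k^3}=\frac{2d}n,
$$

which contradicts the hypothesis. Therefore $M/b+1>1/(512\beta^2)$. Since $\beta\le1/32$, we conclude that $M\ge b/(1024\beta^2)\ge c\,nd/k^4$. ∎

## References

Bizeul, P. and Klartag, B. (2025). Distances between non-symmetric convex bodies: optimal bounds up to polylog. arXiv:2510.20511.

Bouchard-Côté, A., Vollmer, S. J., and Doucet, A. (2018). The bouncy particle sampler: a nonreversible rejection-free Markov chain Monte Carlo method. *Journal of the American Statistical Association*, 113.

Bubeck, S., Eldan, R., and Lehec, J. (2018). Sampling from a log-concave distribution with projected Langevin Monte Carlo. *Discrete & Computational Geometry*, 59.

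Cao, Y., Lu, J., and Wang, L. (2023). On explicit $L^2$-convergence rate estimate for underdamped Langevin dynamics. *Archive for Rational Mechanics and Analysis*, 247.

Chen, F., Chewi, S., Lu, J., and Zhang, M. S. (2026). Accelerated high-accuracy sampling from a warm start via the proximal bouncy particle sampler. arXiv:2609.06905.

Dellaportas, P. and Kontoyiannis, I. (2012). Control variates for estimation based on reversible Markov chain Monte Carlo samplers. *Journal of the Royal Statistical Society, Series B*, 74.

Durmus, A., Moulines, É., and Pereyra, M. (2018). Efficient Bayesian computation by proximal Markov chain Monte Carlo: when Langevin meets Moreau. *SIAM Journal on Imaging Sciences*, 11.

Eberle, A. and Lörler, F. (2024). Non-reversible lifts of reversible diffusion processes and relaxation times. *Probability Theory and Related Fields*.

Fradelizi, M., Madiman, M., and Wang, L. (2016). Optimal concentration of information content for log-concave densities. In *High Dimensional Probability VII*.

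Ge, R., Lee, H., and Lu, J. (2020). Estimating normalizing constants for log-concave distributions: algorithms and lower bounds. In *ACM Symposium on Theory of Computing*.

Giles, M. B. (2008). Multilevel Monte Carlo path simulation. *Operations Research*, 56.

Henderson, S. G. (1997). *Variance Reduction via an Approximating Markov Process*. PhD thesis, Stanford University.

Klartag, B. (2023). Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*.

Kook, Y. and Vempala, S. S. (2026). Thin-shell stability of Gaussian cooling: logconcave sampling with sesteric complexity from a cold start. arXiv:2609.15884.

Lehec, J. (2023). The Langevin Monte Carlo algorithm in the non-smooth log-concave case. *Annals of Applied Probability*, 33.

Liu, L. and Chewi, S. (2026). A proximal gradient algorithm for composite log-concave sampling. arXiv:2605.12461.

Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30.

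OpenAI (2026). Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math.

Peng, R. and Spielman, D. A. (2014). An efficient parallel solver for SDD linear systems. In *ACM Symposium on Theory of Computing*.

Pereyra, M. (2016). Proximal Markov chain Monte Carlo algorithms. *Statistics and Computing*, 26.

Pinto, R. L. and Neal, R. M. (2001). Improving Markov chain Monte Carlo estimators by coupling to an approximating chain. Technical report, University of Toronto.

Shukla, A., Vats, D., and Chi, E. C. (2025). MCMC importance sampling via Moreau-Yosida envelopes. arXiv:2501.02228.

Vanetti, P., Bouchard-Côté, A., Deligiannidis, G., and Doucet, A. (2017). Piecewise-deterministic Markov chain Monte Carlo. arXiv:1707.05296.

Wielens, N. (1985). The essential self-adjointness of generalized Schrödinger operators. *Journal of Functional Analysis*, 61.

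Xin, Y. and Zhang, Z. (2026). Near-linear accuracy bounds for Moreau-Yosida unadjusted Langevin sampling. arXiv:2609.40193.
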